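\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Dice}{D_{\varepsilon}}
\newcommand{\MD}{\overline{D}_{\varepsilon}}
\newcommand{\Cert}{C_{\varepsilon}}
\newcommand{\eps}{\varepsilon}
\title{Exact Multiclass Dice Degradation Envelopes\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Replacing one segmentation by another may lower Dice against a reference that is never seen. Verma determined the largest possible loss for one binary mask. We determine it for any weighted mean of Dice scores over $K$ mutually exclusive classes, whose separate worst cases are usually incompatible. Three counts per class suffice. For smoothing $0\leq\eps\leq2$, some worst reference is organized around one hub class: it departs from the baseline by giving pixels to the hub and, possibly, by giving all of the hub's agreed pixels to one other class. The threshold $2$ is sharp. This structure yields the exact envelope on $N\geq K$ pixels in $O(KN\log N)$ arithmetic operations. The best previous bounds, which also allow partially labeled data, were $O(K^2N^5)$ and, for fixed $K\geq3$, $O(N^{K-2})$. When the counts are supplied in binary and $K$ varies, comparing the envelope with a budget is NP-complete, so the resolution-free exact search of the binary case has no efficient general analogue unless $\mathrm P=\mathrm{NP}$. A valid certificate within a factor $1+\delta$ of the envelope is nevertheless computable in time polynomial in $K$, $\log N$ and $1/\delta$. The results concern relative loss and say nothing about whether an update is useful.
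\end{abstract}

\section{Introduction}
Many segmentation systems assign one of several labels to each pixel and are scored by the mean of the classwise Dice coefficients. When test-time adaptation or postprocessing proposes a new label map, it must be accepted or refused without a reference. For one foreground mask, Verma \cite{verma} computed the largest loss that acceptance can cause: a worst reference lies inside the baseline mask, and at most four sizes need to be tried. Multiclass averaging was left as a separate question.

The obstacle is that every pixel needs a label. The worst reference for one class typically discards pixels, and those pixels then enlarge the denominator of another class. We therefore ask: \emph{what does a worst multiclass reference look like, and can it be found in about the time needed to read the model's output?}

Averaging the binary envelopes is valid but can give the wrong decision. Take two baseline classes of $1000$ pixels each, and let the candidate move seven pixels in each direction. Without smoothing, both binary envelopes equal $14/1007\approx0.0139$. The largest loss in mean Dice is only $7/1007+7/2993\approx0.0093$. At a budget of $0.01$, the average rejects a candidate that is safe for every reference.

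Our answer views a reference as a flow of pixels between classes. Exchange arguments turn an optimal flow into a star. A single price then decouples the classes, except when the center of the star has a nonconvex score. In that exceptional case we show that every other class is forced into a range where its score is concave, and a greedy merge is exact.

We contribute (i) a structure theorem for worst multiclass references, with the sharp range of smoothing constants; (ii) an exact algorithm that is near-linear in the size $KN$ of the logit array; and (iii) a hardness theorem and an approximation scheme for certification from counts alone.

\section{Related work}
\paragraph{Binary envelopes.} The envelope, its baseline-contained witness and the associated return policy come from \cite{verma}. That setting is the case of two classes with weights $(1,0)$. Fern\'andez-Barrios et al.\ \cite{fb} give exact bounds on a binary F1 difference after the disagreements have been labeled.

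\paragraph{Multiclass comparison.} The closest work is by Weng et al.\ \cite{weng}. They maximize an unsmoothed macro-F1 difference over all completions of a partial labeling. With no labels revealed, this is our problem with equal weights and $\eps=0$. Their dynamic program then costs $O(K^2N^5)$ operations, and their method for fixed $K\geq3$ costs $O_K(N^{K-2})$. They also give constant-time sign tests for two classes. Our bound improves the label-free case for every $K\geq4$; it does not address partial labelings. Two elementary exchanges used below appear in their work: a disagreement never needs the candidate's label, and at a fixed class size the preferred number of shared hits depends on which prediction is larger. Their coNP-completeness theorem restricts each item to a list of labels. Ours allows every label and uses binary-encoded counts.

\paragraph{Algorithmic tools.} We use Hershberger's theorem that the upper envelope of $m$ line segments can be built in $O(m\log m)$ time \cite{hershberger}. The approximation scheme applies the value rounding of Ibarra and Kim \cite{ibarra}. The hardness proof starts from Subset Sum \cite{karp} and encodes bits by residues, in the manner of Lagarias's work on simultaneous Diophantine approximation \cite{lagarias}.

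\section{Exact observable multiclass envelope}
Let $A,B,Y:\Omega\to\{1,\dots,K\}$ be the baseline, candidate and reference, with $|\Omega|=N$ and $K\geq2$. Let $A_k,B_k,Y_k$ be their class masks. Fix $\eps\geq0$ and weights $w_k\geq0$ summing to one, and put
\begin{equation}
\Dice(A_k,Y_k)=\frac{2|A_k\cap Y_k|+\eps}{|A_k|+|Y_k|+\eps},\qquad
\MD(A,Y)=\sum_kw_k\Dice(A_k,Y_k).
\end{equation}
For $\eps=0$ we take $0/0=0$, as in \cite{weng}. The envelope is
\begin{equation}
\Cert(A,B)=\max_Y\,[\MD(A,Y)-\MD(B,Y)].
\label{eq:env}
\end{equation}
It is nonnegative, since $Y=A$ is allowed. A maximizing $Y$ is called a \emph{witness}.

\subsection{Flow reduction}
For each class, with the index omitted when it is clear, write
\begin{gather*}
a=|A_k|,\quad b=|B_k|,\quad c=|A_k\cap B_k|,\quad r=a-c,\quad q=b-c,\\
\alpha=2a+\eps,\quad \beta=a+b+\eps,\quad\gamma=2c+\eps,\quad\kappa=\alpha+2q.
\end{gather*}
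The pixels of $A_k\cap B_k$ are the \emph{agreed} pixels of class $k$. Suppose $Y_k$ contains $A_k\setminus B_k$, avoids $B_k\setminus A_k$, omits $u\in[0,c]$ agreed pixels of class $k$, and contains $s\geq0$ pixels outside $A_k\cup B_k$. Let $f_k(u,s)$ be the contribution of class $k$ to the difference in Eq.~\eqref{eq:env}. If $w=0$ or $a=\eps=0$, then $f\equiv0$. Otherwise set
\[
P=\alpha-u+s,\qquad Q=\beta-u+s,\qquad z=\gamma-2u .
\]
Then $P,Q\geq a+\eps>0$ and $z\geq0$, and direct substitution gives
\begin{equation}
\frac{f(u,s)}{w}=\frac{z+2r}{P}-\frac zQ
=\frac{2r}{P}+\frac{z(\beta-\alpha)}{PQ}
=\frac{\kappa+2s}{Q}-\frac{\alpha+2s}{P}.
\label{eq:f}
\end{equation}
We use this formula for all real $u\in[0,c]$ and $s\geq0$.

\begin{lemma}[One class]\label{lem:one}
The function in Eq.~\eqref{eq:f} has the following properties.
\begin{enumerate}
\item[(a)] It is nonnegative and nonincreasing in $s$, strictly decreasing if $r>0$.
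\item[(b)] $f(u+t,s+t)=f(u,s)+t\sigma$, where $\sigma=2w(\alpha-\beta)/(PQ)$.
\item[(c)] If $b\leq a$, it is nondecreasing and convex in $u$. If $b>a$, it strictly increases and then strictly decreases in $u$, either phase possibly being empty.
\item[(d)] The sequence $f(u,0),f(u,1),\dots$ is convex if $b\geq a$, and also if $u=c$ and $\eps\leq2$.
\end{enumerate}
\end{lemma}
\paragraph{Proof.} We have $Q=z+r+q+u+s\geq z+r$ and $P\leq Q+r$. For $z>0$ this gives
\[
\frac{P^2}{Q^2}\leq\frac{(z+2r)^2}{(z+r)^2}\leq\frac{z+2r}{z},
\]
and the second inequality is strict if $r>0$. Hence $\partial_sf/w=z/Q^2-(z+2r)/P^2$ has the sign claimed in (a), as it plainly does for $z=0$. Since $f\to0$ as $s\to\infty$, $f$ is nonnegative.

The shift in (b) fixes $P,Q$ and lowers $z$ by $2t$, so (b) follows from the second form in Eq.~\eqref{eq:f}. For (c), use the third form and $\kappa\geq\alpha$. If $b\leq a$, then $Q\leq P$, and the first two $u$-derivatives are nonnegative. If $b>a$, the first derivative has the sign of $(\kappa+2s)/(\alpha+2s)-(Q/P)^2$, which strictly decreases in $u$.

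For $b\geq a$, both terms of the second form are convex in $s$. Now let $u=c$, so that $z=\eps$. The case $\eps=0$ is immediate. For $\eps>0$, the second difference in $s$ is
\[
2w\left[\frac{\eps+2r}{P(P+1)(P+2)}-\frac{\eps}{Q(Q+1)(Q+2)}\right].
\]
Because $(P+i)/(Q+i)\leq(\eps+2r+i)/(\eps+r+i)$ for $i=0,1,2$, this is nonnegative provided that
\[
\prod_{i=0}^2(\eps+r+i)-\eps(\eps+2r+1)(\eps+2r+2)=r\,[\,r^2+(3-\eps)r+2-\eps^2\,]
\]
is nonnegative. For $r\geq1$ and $\eps\leq2$, the bracket is at least $(2-\eps)(3+\eps)\geq0$. $\square$

\medskip
A \emph{flow} consists of integers $x_{kl}\geq0$, $k\neq l$, whose exports $u_k=\sum_lx_{kl}$ satisfy $u_k\leq c_k$. Its imports are $s_l=\sum_kx_{kl}$. It describes the reference obtained from $A$ by giving label $l$ to $x_{kl}$ agreed pixels of class $k$. We call $k\to l$ an \emph{arc} if $x_{kl}>0$.

\begin{lemma}[Only agreed pixels move]\label{lem:flow}
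For every $\eps\geq0$, $\Cert(A,B)$ is the maximum of $\sum_kf_k(u_k,s_k)$ over flows. Moreover, $\max_uf_k(u,0)=w_kC_k$, where $u$ ranges over $\{0,\dots,c_k\}$ and $C_k$ is the binary envelope of $(A_k,B_k)$.
\end{lemma}
\paragraph{Proof.} Given $Y$, overwrite it by $A$ wherever $A\neq B$. The effect on each $Y_k$ can be produced in three stages. First add the missing pixels of $A_k\setminus B_k$. Next delete the pixels of $B_k\setminus A_k$. Neither stage lowers baseline Dice or raises candidate Dice. The contribution now has the form $f_k(u,s)$. Finally delete some pixels outside $A_k\cup B_k$, which cannot lower it, by Lemma~\ref{lem:one}(a). No class loses, and the new reference is a flow. For the binary statement, apply the same stages to an arbitrary mask and delete all outside pixels. $\square$

\medskip
A \emph{hub flow} has a class $p$ that receives every pixel exported by the other classes, and that itself either exports nothing or exports all $c_p$ agreed pixels to a single class $j\neq p$.

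\begin{theorem}[Hub witness and exact finite search]\label{thm:main}
The envelope depends on $A,B$ only through the $3K$ counts $a_k,b_k,c_k$. Suppose that $0\leq\eps\leq2$, or that some weight is zero. Then:
\begin{enumerate}
\item[(i)] Some hub flow is a witness.
\item[(ii)] The envelope and such a flow can be computed from the counts with $O(Km\log m)$ arithmetic operations and comparisons, where $m=K+\sum_kc_k\leq K+N$.
\end{enumerate}
For every $\eps>2$, statement (i) fails for some five-pixel instance with positive weights.
\end{theorem}
\paragraph{Proof.} The first assertion follows from Lemma~\ref{lem:flow}. If $f_p\equiv0$ for some $p$, let every other class send to $p$ a number of pixels maximizing $f_k(\cdot,0)$. By Lemma~\ref{lem:one}(a) this hub flow is optimal, for any $\eps$, and a scan finds it in $O(m)$ operations. In Steps 1--5 we may thus assume that $\eps\leq2$, that all weights are positive, and that Eq.~\eqref{eq:f} applies to every class.

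\emph{Step 1: two recipients suffice.} Call class $k$ \emph{open} in a flow if $b_k<a_k$ and $u_k<c_k$. In an optimal flow, an open class $p$ is an endpoint of every arc. Otherwise one unit of some arc $k\to l$ could be replaced by units on $k\to p$ and $p\to l$. This adds $(1,1)$ to $(u_p,s_p)$, changes no other totals, and gains $\sigma_p>0$.

Take an optimal flow with the least total export. If $k$ is not open, Lemma~\ref{lem:one}(d) gives, for all integers $s\geq0$,
\begin{equation}
f_k(u_k,s)\geq f_k(u_k,s_k)+\mu_k(s-s_k),\qquad \mu_k=f_k(u_k,s_k+1)-f_k(u_k,s_k).
\label{eq:sub}
\end{equation}
If no class is open, let $p$ and $j$ have the largest and second largest $\mu$. Send the exports of $p$ to $j$, and all other exports to $p$. If exactly one class $p$ is open, all other exports already go to $p$. Send the exports of $p$ to a class $j\neq p$ with the largest $\mu_j$; this leaves $s_p$ unchanged. In both cases no rerouted pixel goes to a smaller $\mu$, so Eq.~\eqref{eq:sub} shows that optimality is preserved. If two classes $p,j$ are open, every arc already joins them. In all cases the exports are unchanged, and every arc is now $p\to j$ or enters $p$.

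\emph{Step 2: the hub exports everything or nothing.} Suppose first that only $p$ and $j$ export. Add the same integer $t$ to $x_{pj}$ and $x_{jp}$. By Lemma~\ref{lem:one}(b) the objective is affine in $t$, so an extreme feasible $t$ is optimal. There one of the two classes exports nothing or everything, and it serves as the hub.

Otherwise there is an arc $k\to p$ with $k\neq j$. Assume $0<u_p<c_p$. If $b_p\geq a_p$, replace one unit on each of $k\to p$ and $p\to j$ by a unit on $k\to j$. This gains $-\sigma_p\geq0$ and lowers the total export, a contradiction. Hence $b_p<a_p$, and $f_p(\cdot,s_p)$ is convex. Class $j$ is not open, because the arc $k\to p$ misses it, so $f_j(u_j,\cdot)$ is a convex sequence too. The objective is therefore convex in $x_{pj}\in\{0,\dots,c_p\}$, and an endpoint is optimal. This proves (i).

\emph{Step 3: three families of lower bounds.} Fix a hub $p$, its export $v\in\{0,c_p\}$, and a trial import $S\in\{0,\dots,\sum_kc_k\}$. Define the price $\lambda=f_p(v,S)-f_p(v,S+1)$. We need the supporting inequality
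\begin{equation}
f_p(v,s)\geq f_p(v,S)-\lambda(s-S)\qquad\text{for all integers }s\geq0.
\label{eq:support}
\end{equation}
Lemma~\ref{lem:one}(d) gives it if $v=c_p$ or $b_p\geq a_p$. For $v=0$, use the hub's parameters with $P=\alpha+S$ and $Q=\beta+S$, and call $(p,S)$ \emph{regular} if
\begin{equation}
\frac{\beta}{P(P+1)}\geq\frac{\gamma}{Q(Q+1)}.
\label{eq:regular}
\end{equation}
Since $\beta\geq\gamma$, this always holds when $b_p\geq a_p$. From $f_p(0,s)=w[\alpha/(\alpha+s)-\gamma/(\beta+s)]$, the left side of Eq.~\eqref{eq:support} minus the right side equals
\[
w(s-S)(s-S-1)\left[\frac{\alpha}{(\alpha+s)P(P+1)}-\frac{\gamma}{(\beta+s)Q(Q+1)}\right].
\]
When $b_p<a_p$ we have $\alpha/(\alpha+s)\geq\beta/(\beta+s)$, so Eq.~\eqref{eq:regular} makes the bracket nonnegative. Thus Eq.~\eqref{eq:support} holds for every regular pair.

Let $\phi_k^s(\lambda)=\max_{u\in\{0,\dots,c_k\}}[f_k(u,s)-\lambda u]$. Let $\ell_k\geq0$ be the least integer such that $f_k(\cdot,0)$ is a concave sequence on $\{\ell_k,\dots,c_k\}$. Define
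\begin{align}
V_1(p,S)&=f_p(c_p,S)+\lambda S+\sum_{k\neq p}\phi_k^0(\lambda)+\max_{j\neq p}\big[\phi_j^{c_p}(\lambda)-\phi_j^0(\lambda)\big],\\
V_2(p,S)&=f_p(0,S)+\lambda S+\sum_{k\neq p}\phi_k^0(\lambda),\\
V_3(p,S)&=f_p(0,S)+\max\Big\{\sum_{k\neq p}f_k(u_k,0):\ u_k\in\{\ell_k,\dots,c_k\},\ \sum_{k\neq p}u_k=S\Big\}.
\end{align}
Here $V_1$ uses the price for $v=c_p$. The value $V_2$ uses the price for $v=0$ and is included only for regular pairs, and $V_3$ is included only when feasible.

The maximizers in each definition form a hub flow. For $V_3$ its objective is exactly $V_3$. For $V_1$ and $V_2$, apply Eq.~\eqref{eq:support} with $s=\sum_{k\neq p}u_k$ to see that the objective is at least the listed value. So no listed value exceeds $\Cert$.

\emph{Step 4: one lower bound is exact.} Take an optimal hub flow, with hub $p$ and $s_p=S$. If $u_p=c_p$, inserting its exports in $V_1$ gives $V_1(p,S)\geq\Cert$. If $u_p=0$ and $(p,S)$ is regular, then $V_2(p,S)\geq\Cert$ in the same way. There remains the case where $u_p=0<c_p$ and Eq.~\eqref{eq:regular} fails. We show that $u_k\geq\ell_k$ for all $k\neq p$, which gives $V_3(p,S)\geq\Cert$.

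For the hub, $\beta<\alpha$ and
\begin{equation}
\lambda=w\left[\frac{\alpha}{P(P+1)}-\frac{\gamma}{Q(Q+1)}\right]
<\frac{w(\alpha-\beta)}{P(P+1)}<\frac{\sigma_p}{2}.
\label{eq:cheap}
\end{equation}
Consider $k\neq p$ with $u_k<c_k$. From now on unindexed parameters belong to $k$, with $P=\alpha-u_k$ and $Q=\beta-u_k$. Adding one unit to both $x_{kp}$ and $x_{pk}$ is feasible, so optimality gives $\sigma_p+\sigma_k\leq0$. In particular $\beta>\alpha$. Adding one unit to $x_{kp}$ alone is also feasible, so $f_k(u_k+1,0)-f_k(u_k,0)\leq\lambda$. Combining these facts with Eq.~\eqref{eq:cheap},
\[
\frac{\kappa}{Q(Q-1)}-\frac{\alpha}{P(P-1)}\leq\frac{\lambda}{w}
<-\frac{\sigma_k}{2w}=\frac{\beta-\alpha}{PQ}<\frac{\beta-\alpha}{P(P-1)}.
\]
Hence $\kappa/(Q(Q-1))<\beta/(P(P-1))$. This inequality persists when $u_k$ is replaced by any larger $u\leq c-1$, because $Q/P$ and $(Q-1)/(P-1)$ increase with $u$. For $u_k\leq u\leq c-2$, the second difference of $f_k(\cdot,0)$ at $u$ is therefore
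\[
2w\left[\frac{\kappa}{Q(Q-1)(Q-2)}-\frac{\alpha}{P(P-1)(P-2)}\right]
<\frac{2w}{P(P-1)}\left[\frac{\beta}{\beta-u-2}-\frac{\alpha}{\alpha-u-2}\right]<0 .
\]
So $u_k\geq\ell_k$. The envelope is the largest of the at most $3Km$ listed values, and the hub flow attached to that value is a witness.

\emph{Step 5: cost.} Fix $p$. Each of $\phi_k^0$ and $\phi_k^{c_p}$ is the upper envelope of $c_k+1$ lines. All these functions, and the sum $\sum_{k\neq p}\phi_k^0$, can be built in $O(m\log m)$ operations. On a bounded interval containing the prices, the graphs of the differences $\phi_j^{c_p}-\phi_j^0$ consist of $O(m)$ segments in total. Their upper envelope costs $O(m\log m)$ \cite{hershberger}. Each $V_1$ and $V_2$ is then evaluated by binary search.

For $V_3$, start at $u_k=\ell_k$ and merge the remaining increments of all classes in nonincreasing order. By concavity, the prefix sums solve the inner maximization for every $S$. Thus each hub costs $O(m\log m)$. One further scan recovers the maximizers for the best value. This proves (ii).

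\emph{Step 6: sharpness.} Let $\eps>2$, $A=(1,2,3,3,3)$ and $B=(4,4,4,3,3)$, with weights proportional to $(\delta,\delta,1,1)$. Only class $3$ has agreed pixels, and it has two. By Eq.~\eqref{eq:f}, $f_3(\cdot,0)$ strictly increases and $f_4(0,\cdot)$ strictly decreases. For small $\delta>0$, every optimal flow therefore sends both pixels into classes $1$ and $2$. Each of these classes has unweighted contribution $h(s)=(2+\eps)/(2+\eps+s)-\eps/(1+\eps+s)$, and
\[
h(0)-2h(1)+h(2)=\frac{2(2-\eps)}{(1+\eps)(2+\eps)(3+\eps)(4+\eps)}<0 .
\]
The two pixels must receive different labels, which no hub flow allows. $\square$

\medskip
The second recipient cannot be dropped either. Take $A=(1,1,2,2)$, $B=(1,3,2,3)$ and equal weights, and let $\eps\downarrow0$. Exchanging the two agreed pixels has limiting value $2/3$, while every other flow has limiting value at most $59/90$.

\subsection{Return policy and classwise limit}
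The policy of \cite{verma} now applies to label maps: return $B$ when $\Cert(A,B)\leq\tau$, and $A$ otherwise. It loses at most $\tau$ in weighted mean Dice for every reference, and each rejection comes with a witness losing more than $\tau$. The flow reduction also bounds what is lost by certifying the classes separately.

\begin{corollary}[Classwise certificates]\label{cor:classwise}
Let $U=\sum_kw_kC_k$. For every $\eps\geq0$,
\begin{equation}
(1-1/K)\,U\leq U-\min_kw_kC_k\leq\Cert(A,B)\leq U.
\end{equation}
\end{corollary}
The upper bound holds term by term. For the lower bound, let $p$ minimize $w_pC_p$, and let every other class send to $p$ its best export from Lemma~\ref{lem:flow}. The hub contributes a nonnegative amount by Lemma~\ref{lem:one}(a).

In particular, if the background is not scored, then $\Cert=U$ and the background is a hub. Every scored reference mask then lies inside its baseline mask. With one scored class this is the baseline-contained witness of \cite{verma}.

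\subsection{What binary-encoded counts change}
After counting, the binary envelope needs a constant number of checks, whereas Theorem~\ref{thm:main} scans the possible imports. The next result shows that, unless $\mathrm P=\mathrm{NP}$, no exact method runs in time polynomial in $K$ and $\log N$.

\begin{theorem}[Exact certification from counts]\label{thm:hard}
Fix any rational $\eps\geq0$ and use equal weights. Given the table $(|A_k\cap B_l|)_{k,l\leq K}$ in binary and a rational $\tau$, deciding whether $\Cert(A,B)>\tau$ is NP-complete.
\end{theorem}
The proof is in Appendix~\ref{app:hard}. In its instances the hub is known in advance, and the difficulty is to round the exports of many classes simultaneously.

\section{Certified approximate envelopes}
Any upper bound on $\Cert$ gives a safe policy. Allowing a small relative excess avoids the barrier of Theorem~\ref{thm:hard}.

\begin{corollary}[Approximation from counts]
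Under the hypotheses of Theorem~\ref{thm:main}, with rational data and $0<\delta<1$, a number $\widehat C$ satisfying $\Cert\leq\widehat C\leq(1+\delta)\Cert$ can be computed in time polynomial in $1/\delta$ and the binary input length.
\end{corollary}
\paragraph{Proof.} Lemma~\ref{lem:one}(c) lets us compute $U$ by binary search. If some $w_kC_k=0$, return $U$. Otherwise put $\rho=\delta U/(2K)$. Corollary~\ref{cor:classwise} gives $K\rho\leq\delta\Cert$.

There are at most $K^2$ ways to choose a hub $p$ and the treatment of its agreed pixels. Each choice fixes $u_p$ and all $s_k$ with $k\neq p$. For each such $k$ and each integer level $0\leq i\leq2K/\delta$, binary search finds the least export $u$ with $f_k(u,s_k)\geq i\rho$, if there is one. A dynamic program over the classes then finds, for each total level $I$, the least total export $S_I$. The number $I\rho+f_p(u_p,S_I)$ is at most the value of a flow, hence at most $\Cert$.

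Conversely, round each nonhub contribution of an optimal hub flow down to a multiple of $\rho$. These contributions lie in $[0,U]$, so the levels are in range, and the total loss is at most $K\rho$. For the resulting $I$ we have $S_I\leq s_p$, and $f_p(u_p,\cdot)$ is nonincreasing. The best computed number thus lies in $[\Cert-K\rho,\Cert]$. Add $K\rho$ to obtain $\widehat C$. $\square$

\section{Discussion and limitations}
The hub theorem covers unsmoothed macro-F1, small numerical stabilizers and the choice $\eps=1$. When $\eps>2$ and all classes are scored, the flow reduction and Corollary~\ref{cor:classwise} remain valid, but we do not give a near-linear exact algorithm. The weights must be fixed in advance, so an average over only the classes present in the reference is not covered. Revealed labels and anatomical constraints are also outside the theorem, because they can forbid the exchanges.

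Theorem~\ref{thm:main} counts exact arithmetic operations; a floating-point implementation needs its own error control. Theorem~\ref{thm:hard} uses a growing number of classes and exponentially large counts. It is compatible with fast certification of explicit images, and it leaves open exact time polynomial in $\log N$ for each fixed $K$. No experiments or machine checks are reported here.

\section{Conclusion}
Although the classes compete for the same pixels, a worst reference for mean Dice needs only one hub and at most one further recipient whenever $\eps\leq2$. Exact multiclass certification therefore costs little more than reading the logits. From counts alone, the exact decision is NP-complete, while safe certificates of any prescribed relative accuracy remain efficiently computable.

\appendix
\section{Hardness from binary-encoded counts}\label{app:hard}
We prove Theorem~\ref{thm:hard}. A flow is a certificate of polynomial size, so the problem is in NP. For hardness, take a Subset Sum instance: positive integers $v_1,\dots,v_n$, $n\geq2$, with total $H$ and target $W\in[1,H]$. Notation introduced below is local to this appendix.

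\paragraph{An integer quadratic problem.} Put $\Lambda=16H^3n!$ and $p_i=\Lambda+i\,n!+1$ for $1\leq i\leq n$. A prime dividing two of the $p_i$ would divide $n!$, which is impossible, so they are pairwise coprime. Also $0\leq1-\Lambda/p_i\leq1/(4H)$ and $p_i\leq2\Lambda$. Define
\[
(g_0,\eta_0)=(1,0),\qquad (g_i,\eta_i)=\Big(\frac1{p_i},-\frac1{2p_i}\Big),\qquad
(g_{n+1},\eta_{n+1})=\Big(\sum_i\frac{v_i}{p_i},-\frac W\Lambda\Big).
\]
With $G=\sum_kg_k$, define for $u\in\mathbb Z^{n+2}$
\[
R(u)=\sum_k\frac{(u_k-\eta_k)^2}{g_k}-\frac1G\Big(\sum_k(u_k-\eta_k)\Big)^2 .
\]
This expression is unchanged when a real multiple of $g$ is added to $u$. Set $e_k=u_k-\eta_k-u_0g_k$, so that $e_0=0$, and $E=\sum_{k\geq1}e_k^2/g_k$. Then $R=E-(\sum_ke_k)^2/G$, and Cauchy--Schwarz gives $E/G\leq R\leq E$.

Let $E_0=\sum_i1/(4p_i)$, $X=\prod_ip_i$ and $\Delta=1/(\Lambda^2g_{n+1})$. Note that $1/(H\Lambda)\leq\Delta\leq1/\Lambda$. In terms of the integers $y_i=u_0-p_iu_i$ and $j=u_{n+1}-\sum_iv_iu_i$,
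\[
E=\sum_{i=1}^n\frac{(y_i-\frac12)^2}{p_i}+\Delta\Big(j\Lambda+W-\sum_iv_iy_i+\xi\Big)^2,
\qquad\xi=\sum_iv_iy_i\Big(1-\frac\Lambda{p_i}\Big).
\]
If some $y_i\notin\{0,1\}$, then $E\geq E_0+2/p_i\geq E_0+\Delta$. Otherwise $0\leq\xi\leq1/4$. In that case, since $\Lambda>H$, we have $E\leq E_0+\Delta/16$ if $j=0$ and $\sum_iv_iy_i=W$, and $E\geq E_0+9\Delta/16$ if not.

Given a solution $y$, choose $u_0\in[0,X)$ with residues $y_i$ modulo $p_i$. Set $u_i=(u_0-y_i)/p_i$ and $u_{n+1}=\sum_iv_iu_i$. All coordinates lie in $[0,X]$, and $R(u)\leq E_0+\Delta/16$. If there is no solution, use $G-1\leq2H/\Lambda$ and $E_0+\Delta\leq H^2\Delta/2$ to obtain, for every $u$,
\[
R(u)\geq E_0+9\Delta/16-(G-1)(E_0+\Delta)\geq E_0+\Delta/2 .
\]
Now write $t_k=G/g_k\geq1$, $\zeta_k=2t_k\eta_k-2\sum_l\eta_l$, and
\[
\Psi(u)=G\,[R(0)-R(u)]=\sum_k(\zeta_ku_k-t_ku_k^2)+\Big(\sum_ku_k\Big)^2,\qquad
\psi=G\,[R(0)-E_0-\Delta/4].
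\]
A solvable instance has $\Psi(u)\geq\psi+3\Delta/16$ at some integer $u\in[0,X]^{n+2}$. An unsolvable instance has $\Psi(u)<\psi$ at every integer $u$.

\paragraph{The label maps.} Use $K=n+4$ classes: sources $0,\dots,n+1$, a hub $*$ and a balancing class $\circ$. Multiply the objective by $K$, so that all weights are one. Put
\[
L=\lceil100(n+2)X^2/\Delta\rceil,\qquad d_k=\lceil3L^3t_k\rceil+5L^2 .
\]
Source $k$ has $r_k=L^2$ and $q_k=L^2+d_k$, with $c_k$ chosen below. The hub has $(r,q,c)=(0,1,T)$ for a large integer $T$. The balancing class has $c=0$. These counts are realized by giving each class $k\neq\circ$ exactly $c_k$, $r_k$ and $q_k$ pixels with $(A,B)$ labels $(k,k)$, $(k,\circ)$ and $(\circ,k)$, respectively.

Asymptotic notation below refers to $T\to\infty$ with the Subset Sum instance fixed; we bound the required $T$ at the end. The hub has $\alpha_*=2T+\eps$ and
\[
h(s):=f_*(0,s)=\frac{\alpha_*}{(\alpha_*+s)(\alpha_*+s+1)} .
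\]
This function is positive, decreasing and convex, with $h'''<0$. Put
\[
\lambda=-h'(0)=(2+o(1))\alpha_*^{-2},\qquad \nu=h''(0)/2=(3+o(1))\alpha_*^{-3}.
\]

For a source, $\beta=\alpha+d$, and $F(u):=f(u,0)=\kappa/(\beta-u)-\alpha/(\alpha-u)$ satisfies
\[
F'(0)=\frac{2L^2\alpha-d^2}{\alpha(\alpha+d)^2},\qquad
\frac{F''(0)}2=-\frac{(d-2L^2)\alpha^2+3d^2\alpha+d^3}{\alpha^2(\alpha+d)^3}.
\]
On $\alpha\in[L\alpha_*/2,2L\alpha_*]$, the first expression is $(2+o(1))L^2\alpha^{-2}$, and its $\alpha$-derivative is $-(4+o(1))L^2\alpha^{-3}$. Choose the least $c_k$ for which $\alpha_k$ is in this interval and $F_k'(0)\leq\lambda+\nu\zeta_k$. Then $\alpha_k=(1+o(1))L\alpha_*$. A unit change of $c_k$ changes $\alpha_k$ by two, and hence $F'_k(0)$ by $(8/3+o(1))\nu/L$. Also $(d_k-2L^2)/(3L^3)\in[t_k+1/L,t_k+2/L]$. For large $T$, therefore, $c_k\geq X$ and
\begin{equation}
\zeta_k-\frac3L\leq\frac{F_k'(0)-\lambda}{\nu}\leq\zeta_k,\qquad
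t_k\leq-\frac{F_k''(0)}{2\nu}\leq t_k+\frac3L .
\label{eq:tune}
\end{equation}
Since $F''(0)<0$, we have $\kappa/\alpha<(\beta/\alpha)^3\leq((\beta-u)/(\alpha-u))^4$, so $F'''<0$ throughout $[0,c]$. Both $|F'''|$ on $[0,X]$ and $|h'''|$ on $[0,\infty)$ are $O(\alpha_*^{-4})=o(\nu)$.

Sending $u_k$ pixels from each source to the hub gains
\[
\Gamma(u)=\sum_k[F_k(u_k)-F_k(0)]+h\Big(\sum_ku_k\Big)-h(0).
\]
Taylor's theorem and Eq.~\eqref{eq:tune} give, for large $T$,
\begin{equation}
\Gamma(u)\leq\nu\Psi(u)\ \text{ for all feasible }u,\qquad
\Gamma(u)\geq\nu\,[\Psi(u)-\Delta/8]\ \text{ on }[0,X]^{n+2}.
\label{eq:sandwich}
\end{equation}
The first bound uses the negative third derivatives. In the second, the error divided by $\nu$ is at most $6(n+2)X^2/L+o(1)<\Delta/8$.

\paragraph{No other flow is better.} Let $\pi(s)=\min\{h(0),\lambda s\}$. The properties of $h$ imply
\begin{equation}
h(s')-\pi(s)\leq h(s'+s)\qquad(s,s'\geq0).
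\label{eq:absorb}
\end{equation}
Consider any flow. For the hub, the second form in Eq.~\eqref{eq:f} gives $f_*(u,s)\leq h(s)$, because
\[
\Big(1-\frac u{\alpha_*+s}\Big)\Big(1-\frac u{\alpha_*+s+1}\Big)\geq1-\frac{2u}{\alpha_*}.
\]
For a source, the same form gives $f_k(u_k,s)\leq F_k(u_k)\alpha_k/(\alpha_k+s)$. Let $u_k'$ maximize $F_k$ on $\{0,\dots,u_k\}$. Then, for large $T$,
\[
f_k(u_k,s)\leq F_k(u'_k)-F_k(0)\frac{s}{\alpha_k+s}\leq F_k(u_k')-\pi(s).
\]
The last step uses $F_k(0)\geq d_k/\beta_k\geq(3-o(1))L^2/\alpha_*$, $s/(\alpha_k+s)\geq\frac12\min\{1,s/\alpha_k\}$ and $L\geq100$. For the balancing class, $f_\circ(0,0)-f_\circ(0,1)$ is positive by Lemma~\ref{lem:one}(a) and does not depend on $T$. It eventually exceeds $h(0)$, and then $f_\circ(0,s)\leq f_\circ(0,0)-\pi(s)$ for all integers $s\geq0$.

Add these bounds and apply Eq.~\eqref{eq:absorb} once for each nonhub class. The total import equals the total export, which is at least $\sum_ku_k'$. The flow thus has value at most $\Phi+\Gamma(u')$, where $\Phi$ is the value of the zero flow. Hence $K\Cert=\Phi+\max_u\Gamma(u)$. With $\tau=(\Phi+\nu\psi)/K$, Eq.~\eqref{eq:sandwich} shows that $\Cert>\tau$ exactly when the Subset Sum instance is solvable.

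\paragraph{Size of the reduction.} Let $Z$ be the ceiling of the largest of $n$, $X$, $L$, $1/\Delta$ and all $t_k$, $|\zeta_k|$, $d_k$. Its bit length is polynomial in the input length. Each estimate above compares a rational function of fixed degree with its leading term, so every $o(1)$ is bounded by $Z^{O(1)}/T$ once $T$ exceeds a fixed power of $Z$. The drop $f_\circ(0,0)-f_\circ(0,1)$ is a positive rational with denominator at most $Z^{O(1)}$. Therefore $T=Z^J$ suffices for a constant $J$ depending only on $\eps$. Binary search finds each $c_k$, and $\tau$ is a rational number computable in polynomial time. $\square$

\end{document}
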